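# On the Consistency of Convex Inference in Human Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing algorithms commonly estimate the true answers and the abilities of the workers together, by minimizing an objective function. Shah and Zhou showed that such an objective cannot be convex if it treats spammers in a certain natural way, and they exhibited a convex objective that does not treat them so. We ask whether any convex objective gets the abilities right in the limit of many questions. Each worker may be described by any number of parameters, in any coordinates, and we assume neither smoothness nor any particular treatment of spammers. For binary-choice tasks, we prove that every consistent convex objective is unbounded, both above and below, as a worker approaches a spammer. It follows that no convex objective is consistent if it is nonnegative, or if it has the customary form of a sum over responses. For the two-coin Dawid–Skene model, no convex objective is consistent at all. For the one-coin model with one number per worker, exactly one scale of ability permits consistent convex inference: the logarithmic scale. Even on this scale, an objective that treats $k$ workers alike may need order $k$ questions to recognize an expert, where order $\log k$ suffice without convexity.

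## Introduction

In human computation, a collection of questions is put to workers whose reliability is not known in advance. The abilities of the workers and the answers to the questions must then be inferred from the responses alone. This is typically done by minimizing an objective function, such as a negative log-likelihood or the squared error of a fit to the agreements between workers (Dawid and Skene 1979; Whitehill et al. 2009; Zhang et al. 2014; Ma et al. 2020). The abilities are central to this problem, since they determine the optimal rule for aggregating the responses (Nitzan and Paroush 1982).

Shah and Zhou (2015) asked whether the objective can be convex. They proved that it cannot under two axioms, one of which requires the term contributed by a spammer to be constant in the answer. They argued that a change of variables will not help if the variables keep their meaning, and they showed that convex objectives exist once the spammer axiom is dropped. Their axioms concern the shape of the objective, however, and do not say whether its minimizer is correct. This leaves a natural question. *Is there a way of parametrizing a worker under which some convex objective recovers the true abilities?*

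In this paper, we answer this question for the standard binary-choice models. For the two-coin Dawid–Skene model the answer is no, however many parameters each worker is given. It is also no for the one-coin model if workers may be even slightly worse than random. For the one-coin model with better-than-random workers the answer is yes, but a finite-dimensional parametrization must place the spammer infinitely far away. It is known that taking logarithms linearizes the pairwise agreements in this model (Parisi et al. 2014; Ma et al. 2020). We prove that the logarithm is the only scale that works, and that it can cost exponentially more questions than non-convex inference.

## Problem Setting

There are $k\ge3$ workers and $d$ questions, and every worker answers every question. The true answers $x_j^*\in\{-1,1\}$ are independent and uniform, and the responses are independent given the true answers. We write $Y_j\in\{-1,1\}^k$ for the responses to question $j$. A *crowd* is a list $\omega=(\omega_1,\dots,\omega_k)$ of worker types. It determines the distribution $P_\omega$ of $Y_j$, with expectation $\mathbb E_\omega$. We consider three models.

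- **One-coin.** Worker $i$ has an ability $w_i\in(0,1)$ and is correct with probability $(1+w_i)/2$. A spammer is the limiting case $w_i=0$.
- **Signed one-coin.** For a fixed $\delta\in(0,1)$, the abilities may be any nonzero numbers in $(-\delta,1)$ with a positive sum.
- **Two-coin.** Worker $i$ is correct with probability $p_{i,+}$ or $p_{i,-}$ according to the true answer, where $p_{i,\pm}\in(0,1)$ and $p_{i,+}+p_{i,-}>1$.

The last two models contain the first. In all three, the first two moments of $P_\omega$ determine $\omega$. Writing $w^S=\prod_{i\in S}w_i$ for $S\subseteq[k]$, both one-coin models have
$$P_w(y)=2^{-k}\sum_{|S|\text{ even}}w^Sy^S .$$

The inference procedure gives question $j$ a variable $x_j$ in a convex set $\mathcal X$, and gives worker $i$ a variable $\theta_i$ in a convex set $\Theta_i$. These sets may lie in real vector spaces of any dimension, finite or infinite. With $\Theta=\prod_i\Theta_i$, the procedure solves
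$$\min_{x\in\mathcal X^d,\ \theta\in\Theta}\ \sum_{j=1}^d L(x_j,\theta;Y_j)$$
for a real-valued objective $L$. We call $L$ *convex* if $L(\cdot,\cdot\,;y)$ is jointly convex for every $y$. Note that $L$ may couple the $k$ responses to a question in any way.

Eliminating the answers leaves $\sum_j\rho(\theta;Y_j)$, where
$$\rho(\theta;y)=\inf_{x\in\mathcal X}L(x,\theta;y).$$
We assume that $\rho$ is finite. It is convex in $\theta$ whenever $L$ is convex. Any such function $\rho$ can itself be viewed as an objective that does not depend on $x$.

## Axiomatization of Consistency

As $d$ grows, $\frac1d\sum_j\rho(\theta;Y_j)$ converges to $\mathbb E_\omega\,\rho(\theta;Y)$. Our two axioms concern this limit.

**Axiom 1 (Recovering the workers).** *There are maps $\phi_1,\dots,\phi_k$ such that, for every crowd $\omega$ in the model, the point $\phi(\omega)=(\phi_1(\omega_1),\dots,\phi_k(\omega_k))$ minimizes $\mathbb E_\omega\,\rho(\cdot\,;Y)$ over $\Theta$.*

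We call $\phi_i$ an *encoding*. It may be the accuracy of the worker, its log-odds, a vector of features, or anything else. The axiom says that $\theta_i$ describes worker $i$, and that its correct value does not depend on who else was hired. This is our formal version of the requirement that variables keep their meaning.

**Axiom 2 (Telling crowds apart).** *If $\omega'\ne\omega$ are crowds in the model, then $\phi(\omega')$ does not minimize $\mathbb E_\omega\,\rho(\cdot\,;Y)$.*

An objective satisfying both axioms is called *consistent*. This is the usual notion of Fisher consistency. Our only regularity assumption is that $w\mapsto\rho(\phi(w);y)$ is measurable on $(0,1)^k$. Neither axiom mentions spammers, who do not even belong to the three models.

## Impossibility of Consistent Convexity

Our main result shows that the axioms nevertheless constrain the objective near a spammer.

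**Theorem 1.** *Let $L$ be convex and consistent for the one-coin model, and fix any crowd $u\in(0,1)^k$. There is a $c>0$ with the following property. For every sufficiently small $t>0$, one can change the ability of a single worker in $u$ to a value in $[t/2,t]$ so that the resulting crowd $w$ satisfies*
$$\max_y\rho(\phi(w);y)\ge c\log\frac1t\qquad\text{and}\qquad\min_y\rho(\phi(w);y)\le-c\log\frac1t .$$

The logarithmic rate is attained by the objective (1) below. The idea of the proof is as follows. Among weak workers, convexity forces $\rho(\phi(w);y)$ to be nearly a sum of functions of the individual abilities. Consistency then forces a logarithm to appear among these functions.

Theorem 1 yields the following impossibility results.

**Theorem 2.** *No convex objective is consistent for the one-coin model if any one of the following holds:*

*(a) $L$ is bounded below;*

*(b) every $\Theta_i$ is finite-dimensional, and every $\phi_i(w_i)$ stays bounded as $w_i\to0$;*

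*(c) $\mathcal X=[0,1]$, and $L(x,\theta;y)=\sum_iL_i(x,\theta_i;y_i)$ is a sum over responses.*

*Moreover, no convex objective whatsoever is consistent for*

*(d) the signed one-coin model, for any $\delta$; or*

*(e) the two-coin model.*

## Some Examples of Existing Objectives

**Example 1 (Marginal likelihood).** The function $\rho(w;y)=-\log P_w(y)$, which the EM algorithm seeks to minimize, is consistent and is not convex. One might hope to replace it by the likelihood of a misspecified but more convenient model. Any negative log-likelihood of discrete responses is nonnegative, so part (a) rules this out.

**Example 2 (Fitting pairwise agreements).** The least-squares objective $\sum_{i<l}(y_iy_l-w_iw_l)^2$ of Ma et al. (2020) is consistent and bounded. By Theorem 1, no consistent convex objective agrees with it at the points $\phi(w)$, even if each worker is given additional variables.

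**Example 3 (Sums over responses).** The convex objective of Shah and Zhou assigns a positive response the loss $\max\{-w-x-1,\ w-5x+1\}$. It replaces $x$ by $1-x$ for a negative response, and sums over the responses. By part (c), no recalibration of its ability scores makes it consistent. The same holds for every convex objective of this form. Giving up their spammer axiom therefore restores convexity, but within this form it never gives consistency as well.

## If Spammers Are Placed at Infinity

We now give each worker a single number. A *scale* is a continuous, strictly increasing function $\phi:(0,1)\to\mathbb R$, used as the encoding of every worker, with $\Theta_i=\phi((0,1))$. Part (b) excludes the accuracy and its log-odds. Many candidates remain, such as $-1/w$ and $\log\frac{w}{1-w}$.

**Theorem 3.** *A scale $\phi$ admits a convex objective that is consistent for the one-coin model if and only if $\phi(w)=a\log w+b$ for some $a>0$ and $b\in\mathbb R$.*

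With $\theta_i=\log w_i$, one such objective is
$$\rho(\theta;y)=\sum_{i<l}\Big(e^{\theta_i+\theta_l}-y_iy_l\,(\theta_i+\theta_l)\Big).\tag{1}$$
We do not claim this objective as new. Its stationarity conditions are the agreement-rate equations of Bonald and Combes (2016), and Ma et al. (2020) exploit the same convexity in logarithmic coordinates. The contribution of Theorem 3 is the converse.

The proof also shows that, on this scale, a worker who is suspected of spamming is graded against a fixed function of the other responses. This function cannot adapt to the abilities of the other workers, and that has a statistical cost.

Call an objective *symmetric* if $\rho$ is unchanged by permuting the workers and by replacing $y$ with $-y$. Say that worker $i$ is *dismissed* if $\sum_j\rho(\theta;Y_j)$ is non-decreasing in $\theta_i$ throughout $\Theta$. In that case, moving her towards a spammer never worsens the fit.

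**Proposition 4.** *Let $L$ be convex, symmetric, and consistent on the logarithmic scale. For any $w\in(0,1)^k$ and any worker $i$, put $W=\sum_{l\ne i}w_l$. Then*
$$\Pr(\text{worker }i\text{ is dismissed})\ \ge\ \frac12-W\sqrt{\frac{d}{2(k-1)}} .$$
*For the objective (1), this probability is at most $(k-1+W^2)/(d\,w_i^2W^2)$.*

For instance, let three experts have ability $0.9$, and let everyone else have ability $1/k$. Each expert is dismissed with probability at least $1/4$ as long as $d\le(k-1)/72$. The second bound shows that the order $k$ is tight. In contrast, by Hoeffding's inequality, $O(\log k)$ questions suffice to estimate all the products $c_{il}=w_iw_l$ to any fixed accuracy. The identity $w_i^2=c_{il}c_{il'}/c_{ll'}$, applied with the most strongly agreeing pair $l,l'\neq i$, then estimates every ability (Bonald and Combes 2017).

Two further examples mark the limits of Theorem 2.

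**Example 4 (Two coins, away from spammers).** Put $w_i=p_{i,+}+p_{i,-}-1$ and $b_i=p_{i,+}-p_{i,-}$. The responses then have means $b_i$ and covariances $w_iw_l$. Suppose that $w_i\ge\delta>0$ for all $i$. For $\theta_i=(\beta_i,s_i)\in[-1,1]\times[\log\delta,0]$, let
$$\rho(\theta;y)=\Lambda\sum_i(y_i-\beta_i)^2+\sum_{i<l}\Big(e^{s_i+s_l}-(y_i-\beta_i)(y_l-\beta_l)(s_i+s_l)\Big).$$
The Hessian in $s$ is at least $\delta^2(k-2)I$, and all second derivatives of the second sum are bounded. Hence $\rho$ is strictly convex for large $\Lambda$. The gradient of its expectation vanishes at $\theta_i=(b_i,\log w_i)$, so it is consistent. Thus part (e) is due entirely to workers who are close to being spammers.

**Example 5 (Three or more choices).** Suppose that each question has $K\ge3$ equally likely answers. Worker $i$ gives the true answer with probability $w_i$, and otherwise guesses uniformly. Let
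$$T_S=\sum_{a=1}^K\prod_{i\in S}\big(\mathbf 1\{y_i=a\}-1/K\big).$$
Then $\mathbb E_wT_S=\kappa_{|S|}w^S$, where $\kappa_2=(K-1)/K$ and $\kappa_3=(K-1)(K-2)/K^2$. On the compact sets $\Theta_i=\{(\alpha_i,\beta_i):\alpha_i^2\le\beta_i\le\alpha_i\}$, consider the linear objective
$$\rho(\theta;y)=\sum_i\ \sum_{S\not\ni i,\ |S|=2}\big(\beta_iT_S/\kappa_2-2\alpha_iT_{S\cup\{i\}}/\kappa_3\big).$$
Its expectation is a positive combination of the terms $\beta_i-2\alpha_iw_i$, so it is uniquely minimized at $\theta_i=(w_i,w_i^2)$. This objective is bounded, convex and consistent. Theorem 1 is therefore specific to binary choices, for which $\kappa_3=0$.

## Discussion

Our results have several limitations. The objective is one fixed function summed over the questions, and objectives that change with $d$ are not covered. Consistency is required for every crowd in the model, and the proofs use crowds in which all workers are weak. Variables attached to pairs of workers are excluded; with them, one can estimate each product $w_iw_l$ by least squares and extract the abilities afterwards. Finally, part (e) uses workers who favor one of the two choices. If both $p_{i,+}$ and $p_{i,-}$ are required to exceed $1/2$, parts (a)–(c) still apply, but we do not know whether every convex objective fails.

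The closest general theory is that of property elicitation. Reid, Williamson, and Sun (2012) study when a proper loss composed with a link function is convex. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo, and Waggoner (2021) give lower bounds on the dimension of consistent convex losses. Bounds on dimension cannot give our results, since a convex loss of sufficiently high dimension elicits the entire distribution of the responses. Our obstruction comes from dividing the variables among the workers, and it persists in every dimension.

We borrow two tools from that literature. One is the envelope formula for proper losses (Savage 1971). The other is the use of the symmetry of the Hessian to constrain a consistent loss (Osband 1985; Fissler and Ziegel 2016). Theorem 3 is similar in spirit to the characterization of the logarithmic scoring rule by locality (Bernardo 1979). Statistical barriers to convex estimation, of a different kind, are known in regression (Celentano and Montanari 2022; Compton and Schramm 2026).

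Shah and Zhou identified the spammer as the obstacle to convex inference. Our results show that this obstacle does not depend on how the spammer is modelled. It arises as soon as the objective is required to be right about everyone else.

## Appendix: Proofs

We write $r(w)=\rho(\phi(w);\cdot)$, viewed as a function on $\{-1,1\}^k$. Inequalities between such functions are pointwise. Three simple facts are used throughout.

First, $P_w(y)\ge\prod_i\frac{1-w_i}{2}$ for $w\in[0,1)^k$.

Second, if a distribution $P$ gives every point probability at least $p$, then for every function $f$ and every $R\ge0$,
$$f\ge-R\ \text{ and }\ \mathbb E_Pf\le R\quad\Longrightarrow\quad f\le 2R/p.\tag{2}$$

Third, $P_w(y)=P_w(-y)$. Hence, if $\rho$ is convex and consistent for the one-coin model, so is its *even part* $\frac12(\rho(\theta;y)+\rho(\theta;-y))$.

### Proof of Theorem 1

Passing to the even part cannot raise the maximum over $y$ or lower the minimum. We may therefore assume that $\rho$ is even. Expand $r(w)(y)=\sum_S\eta_S(w)y^S$, where from now on $S$ ranges over sets of even size. Put
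$$F(w;z)=\mathbb E_z\,r(w)=\sum_S\eta_S(w)z^S,\qquad D(w;z)=F(w;z)-F(z;z).$$
By the two axioms, $D(w;z)>0$ for $w\ne z$.

**Step 1: An inequality for rectangles.** Let $i\ne l$, and suppose that the four points
$$w,\qquad w'=w+he_i,\qquad w''=w+h'e_l,\qquad w'''=w+he_i+h'e_l$$
lie in $(0,\frac12)^k$. Since $\phi$ acts on each worker separately,
$$\bar\theta:=\tfrac12\big(\phi(w)+\phi(w''')\big)=\tfrac12\big(\phi(w')+\phi(w'')\big).$$
By convexity, the functions
$$A=r(w)+r(w''')-2\rho(\bar\theta;\cdot),\qquad A'=r(w')+r(w'')-2\rho(\bar\theta;\cdot)$$
are nonnegative. Axiom 1 gives $\mathbb E_w\rho(\bar\theta;Y)\ge F(w;w)$. Hence $\mathbb E_wA\le D(w''';w)$ and $\mathbb E_wA'\le D(w';w)+D(w'';w)$.

Each coefficient of $A-A'$ is at most $\max_y(A+A')$ in absolute value, and $P_w\ge4^{-k}$. Thus, for every $S$,
$$\big|\eta_S(w)-\eta_S(w')-\eta_S(w'')+\eta_S(w''')\big|\le4^k\big(D(w';w)+D(w'';w)+D(w''';w)\big).\tag{3}$$

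**Step 2: Smoothing.** We first check that each $\eta_S$ is locally bounded. Let $w$ range over a compact subset of the interior of a box $[a,b]^k\subset(0,1)^k$. For each vertex $v$ of the box, $F(w;v)\ge F(v;v)$ is bounded below. Also, $F(w;w)\le F(u;w)$ is bounded above. Since $F(w;\cdot)$ is multi-affine, $F(w;w)$ is an average of the numbers $F(w;v)$, with weights bounded away from zero. These numbers are therefore bounded, and they determine the $\eta_S(w)$ linearly.

Let $\mu$ be a smooth probability density with compact support in $(\frac12,1)^k$. Writing $\lambda w$ for the coordinatewise product, define
$$\tilde F(w;z)=\int F(\lambda w;\lambda z)\,\mu(\lambda)\,d\lambda .$$
Its coefficients are
$$\tilde\eta_S(w)=\int\eta_S(\lambda w)\,\lambda^S\mu(\lambda)\,d\lambda.\tag{4}$$
The substitution $v=\lambda w$ shows that they are smooth. The corresponding function $\tilde D(w;z)=\int D(\lambda w;\lambda z)\mu(\lambda)\,d\lambda$ is positive for $w\ne z$. Scaling maps rectangles to rectangles, and $\lambda^S\le1$, so (3) holds for $\tilde\eta_S$ and $\tilde D$.

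In Steps 3 and 4 we work with the smoothed functions and omit the tildes.

**Step 3: Estimates at one scale.** Let $g(w)$ be the Hessian of $F(\cdot\,;w)$ at its minimizer $w$. It is symmetric and positive semidefinite. The first-order condition $\sum_S\partial_i\eta_S(w)\,w^S=0$ holds for all $w$. Differentiating it in $w_l$ gives
$$g_{il}(w)=-\sum_{S\ni l}\partial_i\eta_S(w)\,w^{S\setminus\{l\}}.\tag{5}$$
In this step, $C$ and all implied constants depend only on $k$. Dividing (3) by $h^2$ and letting $h=h'\to0$ gives, on $(0,\frac12)^k$,
$$|\partial_i\partial_l\eta_S|\le C\,(g_{ii}+g_{ll})\qquad(i\ne l).\tag{6}$$

For $\epsilon<1/4$, let $B=[\epsilon,2\epsilon]^k$ and $M=\max_{w\in B}\max_ig_{ii}(w)$. We claim that $M>0$. If $w$ and $z$ differ only in the first coordinate, then the first-order condition and (5) give
$$\partial_{w_1}F(w;z)=(w_1-z_1)\,g_{11}(w).$$
So $M=0$ would force $D(w;z)=0$ for all such pairs in $B$, which is impossible.

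For nonempty $S$, define
$$a_{i,S}(t)=\begin{cases}-t\,(\partial_i\eta_S)(t\mathbf 1)&\text{if }i\in S,\\ -(\partial_i\eta_S)(t\mathbf 1)&\text{if }i\notin S.\end{cases}$$
Let $w\in B$. The segment from $w$ to $w_i\mathbf 1$ lies in $B$ and keeps coordinate $i$ fixed. By (6),
$$\partial_i\eta_S(w)=(\partial_i\eta_S)(w_i\mathbf 1)+O(\epsilon M).$$
Every set in (5) has at least two elements, so $w^{S\setminus\{l\}}=O(\epsilon)$. Therefore
$$g_{ii}(w)=\frac1{w_i}\sum_{S\ni i}a_{i,S}(w_i)\,w^{S\setminus\{i\}}+O(\epsilon^2M),\tag{7}$$
$$g_{il}(w)=\sum_{S\ni l}a_{i,S}(w_i)\,w^{S\setminus\{i,l\}}+O(\epsilon^2M)\qquad(i\ne l).\tag{8}$$

Fix $w_i=t$ and $w_l=t'$ in $[\epsilon,2\epsilon]$, and regard the sum in (8) as a polynomial in the remaining $k-2$ abilities. Different sets $S$ give different monomials, because $|S|$ is even and so the parity of $|S\setminus\{i,l\}|$ reveals whether $i\in S$. This is the point at which binary choices are essential.

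Since $g_{il}=g_{li}$, the polynomials for $(i,l)$ and $(l,i)$ differ by $O(\epsilon^2M)$ on $[\epsilon,2\epsilon]^{k-2}$. Rescaling this box to $[1,2]^{k-2}$ shows that their coefficients of $w^T$ differ by $O(\epsilon^{2-|T|}M)$. The two coefficients are:

- $a_{i,S}(t)$ and $a_{l,S}(t')$ with $S=T\cup\{i,l\}$, if $|T|$ is even;
- $a_{i,T\cup\{l\}}(t)$ and $a_{l,T\cup\{i\}}(t')$, if $|T|$ is odd.

Using the triangle inequality, we obtain for all $t,t'\in[\epsilon,2\epsilon]$ and all nonempty $S$,
$$a_{i,S}(t)-a_{l,S}(t')=O(\epsilon^{4-|S|}M)\qquad(i,l\in S,\text{ possibly equal}),\tag{9}$$
$$a_{i,S}(t)-a_{i,S}(t')=O(\epsilon^{3-|S|}M)\qquad(i\notin S).\tag{10}$$

Now let
$$N(t)=\max_{S\neq\emptyset}\ \max_{i\in S}\ |a_{i,S}(t)|\,t^{|S|-2}.$$
By (7) and (9), $M\le CN(2\epsilon)+C\epsilon^2M$. For all small $\epsilon$, it follows that
$$0<M\le CN(2\epsilon).\tag{11}$$

**Step 4: Passing through the scales.** From here on, implied constants may depend on the objective. Put $t_m=2^{-m}$ and $N_m=N(t_m)$. For large $m$, (9) and (11) give $N_m>0$ and
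$$|a_{i,S}(t_{m+1})-a_{i,S}(t_m)|\le C\,t_m^{4-|S|}N_m\qquad(i\in S).\tag{12}$$
In particular, $N_{m+1}\ge2^{2-k}(1-Ct_m^2)N_m\ge2^{-k}N_m$ for large $m$. So $N_m$ is at least a positive constant times $t_m^k$.

Call an even number $n\ge2$ *good* if $N_m=O(t_m^{n-2})$. We have just seen that no $n>k+2$ is good. We claim that $n$ is good whenever
$$a_{i,S}(t_m)=O\big(t_m^{\,n-|S|}\big)\quad\text{for all }S\text{ with }|S|<n\text{ and all }i\in S.\tag{13}$$
To see this, put $\nu_m=N_m/t_m^{n-2}$. For $|S|\ge n$ and $i\in S$, inequality (12) gives
$$|a_{i,S}(t_{m+1})|\,t_{m+1}^{|S|-n}\le(1+Ct_m^2)\,\nu_m .$$
Together with (13), this yields $\nu_{m+1}\le\max\{C',(1+Ct_m^2)\nu_m\}$ for a constant $C'$. Since $\sum_mt_m^2<\infty$, the sequence $\nu_m$ is bounded, as claimed.

Condition (13) is vacuous for $n=2$. Hence there is a largest good number, which we now denote by $n$. For $|S|\le n$ and $i\in S$, summing (12) shows that
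$$a_{i,S}(t_m)=\alpha_{i,S}+O\big(t_m^{\,n+2-|S|}\big)$$
for some constants $\alpha_{i,S}$. If they were all zero, then (13) would hold for $n+2$, contradicting the choice of $n$. So some $\alpha:=\alpha_{i,S}$ is nonzero. Since $n$ is good, this set has $|S|=n$.

Fix this $S$. On the dyadic boxes, (11) gives $M=O(\epsilon^{n-2})$. As $t\to0$, (9) then gives $a_{l,S}(t)=\alpha+O(t^2)$ for $l\in S$. Summing (10) over the scales gives $a_{l,S}(t)=O(1)$ for $l\notin S$. Consequently,
$$\frac{d}{dt}\,\eta_S(t\mathbf 1)=-\frac{n\alpha}{t}+O(1),\qquad\text{and so}\qquad\eta_S(t\mathbf 1)=n\alpha\log\frac1t+O(1).$$

We now return to the unsmoothed functions. By (4), for every small $t$ there is a crowd $v\in[t/2,t]^k$ with
$$\max_y|r(v)(y)|\ \ge\ |\eta_S(v)|\ \ge\ |\alpha|\log(1/t).\tag{14}$$

**Step 5: Reduction to a single worker.** Let $v^i$ be the crowd $u$ with its $i$th ability replaced by $v_i$. Let $R$ be the larger of $1$ and $\max_{i,y}r(v^i)(y)$. Below, constants do not depend on $t$. Consider
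$$\bar\theta=\frac1k\sum_i\phi(v^i)=\frac1k\,\phi(v)+\frac{k-1}k\,\phi(u).$$
Convexity and the first expression give $\rho(\bar\theta;\cdot)\le R$. Axiom 1 gives $\mathbb E_u\rho(\bar\theta;Y)\ge F(u;u)$. Applying (2) to $-\rho(\bar\theta;\cdot)$, we get $\rho(\bar\theta;\cdot)\ge-CR$. Convexity and the second expression now give
$$r(v)\ge k\,\rho(\bar\theta;\cdot)-(k-1)\,r(u)\ge-CR.$$
Also, $\mathbb E_vr(v)\le\mathbb E_vr(u)\le C$, so (2) gives $|r(v)|\le CR$.

Comparing this with (14) shows that, for small $t$, some $w=v^i$ has $\max_yr(w)(y)\ge c\log(1/t)$. Finally, $\mathbb E_wr(w)\le\mathbb E_wr(u)\le C$. One more application of (2) gives $\min_yr(w)(y)\le-c\log(1/t)$, after decreasing $c$. ∎

### Proof of Theorem 2

In each case, suppose that a consistent convex objective exists. It is then consistent for the one-coin model, so Theorem 1 applies both to $\rho$ and to its even part.

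(a) Theorem 1 shows that $\rho$, and hence $L$, is unbounded below.

(b) A finite convex function on a finite-dimensional convex set has an affine minorant. It is therefore bounded below on bounded sets, contradicting Theorem 1.

(c) Let $w$ differ from $u$ only in coordinate $i$. Then
$$L(x,\phi(w);y)=L(x,\phi(u);y)+\big[L_i(x,\phi_i(w_i);y_i)-L_i(x,\phi_i(u_i);y_i)\big].$$
The first term is a finite convex function on $[0,1]$, so it is bounded. The bracket depends on $y$ only through $y_i$. Taking the infimum over $x$ gives $r(w)(y)=f_i(w_i,y_i)+O(1)$ for some function $f_i$, uniformly in $w_i$. The even part of $r(w)$ is thus within $O(1)$ of a constant function of $y$, contradicting Theorem 1.

(d) and (e) Let $U$ be the uniform distribution on $\{-1,1\}^k$. We claim that each model has finitely many crowds whose distributions have a convex hull containing every even distribution near $U$.

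In the two-coin model, a worker can give a prescribed response with probability arbitrarily close to one. Every point mass is therefore a limit of distributions in the model, and the claim follows.

In the signed model, choose $z\in(0,\delta)^k$ such that none of the sums $\sum_i\pm z_i$ vanishes. For each sign vector $\sigma$, either $\sigma z$ or $-\sigma z$ belongs to the model, and the two have the same distribution. For even $|S|$, we have $\sum_\sigma\sigma^SP_{\sigma z}(y)=z^Sy^S$. Hence the distributions $P_{\sigma z}$ span the even functions and have average $U$. The claim follows again.

For each of these finitely many crowds $\omega$, Axiom 1 gives $\mathbb E_\omega r(w)\ge\mathbb E_\omega\rho(\phi(\omega);Y)$. So there is a constant $C$ such that $\langle P,r(w)\rangle\ge-C$ for every one-coin crowd $w$ and every even distribution $P$ near $U$. Enlarging $C$, we also have $\langle P_w,r(w)\rangle\le\langle P_w,r(\frac12\mathbf 1)\rangle\le C$.

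Now let $w$ be near $0$, and take $P=P_w\pm h$, where $h$ is any sufficiently small even function with sum zero. We obtain $|\langle h,r(w)\rangle|\le2C$. The even part of $r(w)$ therefore has bounded oscillation in $y$, uniformly for $w$ near $0$. This contradicts Theorem 1, applied with $u$ near $0$. ∎

### Proof of Theorem 3

The function (1) is convex. The expectation of its $(i,l)$ term is minimized exactly when $\theta_i+\theta_l=\log(w_iw_l)$. For $k\ge3$, these equations have the unique solution $\theta_i=\log w_i$. An affine change of scale preserves convexity, so the condition is sufficient.

Conversely, let $\rho$ be convex and consistent on a scale $\phi$. We may assume that $\rho$ is even. By Theorem 2(b), $\phi(w)\to-\infty$ as $w\to0$. In this proof, $w\in(0,1)$ denotes the ability of worker 1, and $u\in(0,1)^{k-1}$ denotes the other abilities.

**Step 1: The slope at a spammer.** Let $V(w,u)(y)$ be the right derivative of $s\mapsto\rho(s,\phi(u);y)$ at $s=\phi(w)$. It is non-decreasing in $w$. Axiom 1 gives $\mathbb E_{w,u}V(w,u)\ge0$, and also $\mathbb E_{w',u}V(w,u)\le0$ for $w'>w$. Letting $w'\downarrow w$, we get
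$$\mathbb E_{w,u}V(w,u)=0.\tag{15}$$
By monotonicity, (15) and (2), the limit $V^0=\lim_{w\to0}V(w,u)$ is finite.

The limit $V^0$ does not depend on $u$. This is a standard property of recession slopes, which we verify directly. Let $\tau=\phi(u)$ and $\tau'=\phi(u')$. Since the domain is open, we can write $\tau'=(1-\lambda)\tau+\lambda\tau''$ with $\lambda\in(0,1)$ and $\tau''$ in the domain. For a fixed $s_0$,
$$\rho\big((1-\lambda)s+\lambda s_0,\tau';y\big)\le(1-\lambda)\,\rho(s,\tau;y)+\lambda\,\rho(s_0,\tau'';y).$$
Dividing by $(1-\lambda)|s|$ and letting $s\to-\infty$ gives $-V^0(u')\le-V^0(u)$. Exchanging $u$ and $u'$ gives equality.

Letting $w\to0$ in (15) gives $\mathbb E_{0,u}V^0=0$ for all $u$. Since $V^0$ is even, every monomial in its expansion must contain $y_1$. Thus
$$V^0(y)=-y_1\,Q(y_2,\dots,y_k)\tag{16}$$
for an odd multi-affine polynomial $Q$. It follows that
$$V(w,u)-V^0\ge0,\qquad\mathbb E_{w,u}\big[V(w,u)-V^0\big]=w\,Q(u).\tag{17}$$
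If $Q(u)=0$, then $V(w,u)=V^0$ for all $w$. The expected objective is then constant in $s$, contradicting Axiom 2. Hence $Q>0$ on $(0,1)^{k-1}$.

**Step 2: A differential equation for the scale.** Take $u=t\mathbf 1$, and write $P_{w,t}$ and $r(w,t)$ accordingly. Put $q(t)=Q(t\mathbf 1)$. As $t\to0$, we have $q(t)\sim ct^n$ for some $c>0$ and $n\ge1$.

Restrict $w$ to a compact interval $J\subset(0,1)$. By (17), $V(w,t\mathbf 1)=V^0+O(t^n)$. Integrating in $s$ gives
$$r(w,t)=\beta(t)+\phi(w)V^0+O(t^n)\tag{18}$$
uniformly on $J$, where $\beta(t)=r(w_0,t)-\phi(w_0)V^0$ for a fixed $w_0\in J$.

Let $H(w,t)=\langle P_{w,t},r(w,t)\rangle$. For two values of $(w,t)$, distinguished by a prime, Axiom 1 gives
$$\langle P'-P,r'\rangle\le H'-H\le\langle P'-P,r\rangle.$$
The function $r$ is continuous, because $\rho$ is convex on an open subset of $\mathbb R^k$ and $\phi$ is continuous. Hence $H$ is continuously differentiable, with $\nabla H=\langle\nabla P,r\rangle$.

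The derivative $\partial_wP_{w,t}$ is $O(t)$ and does not depend on $w$. The derivative $\partial_tP_{w,t}$ is $O(1)$ and is affine in $w$. Moreover, $\langle P_{w,t},V^0\rangle=-wq(t)$. Let $\Phi$ be an antiderivative of $\phi$, and let $\equiv$ denote equality up to an affine function of $w$ whose coefficients may depend on $t$. Substituting (18) into the two partial derivatives of $H$, and integrating the first in $w$, we obtain
$$H(w,t)\equiv-\Phi(w)\,q(t)+O(t^{n+1}),\qquad\partial_tH(w,t)\equiv-w\phi(w)\,q'(t)+O(t^n).$$
Computing $H(w,2t)-H(w,t)$ from each of these formulas gives
$$\big(w\phi(w)-\Phi(w)\big)\big(q(2t)-q(t)\big)\equiv O(t^{n+1}).$$
Since $q(2t)-q(t)\sim c(2^n-1)t^n$, the function $w\phi(w)-\Phi(w)$ is a uniform limit of affine functions on $J$. It is therefore affine on every such $J$, and hence on $(0,1)$. Let $a$ be its slope. As $\Phi$ is differentiable, so is $\phi$, and $w\phi'(w)=a$. Thus $\phi(w)=a\log w+b$, and $a>0$ because $\phi$ is increasing. ∎

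### Proof of Proposition 4

By symmetry, take $i=1$. The odd polynomial $Q$ in (16) is now symmetric in its arguments. Let $Z_{lj}=x_j^*Y_{lj}$. These variables are independent, with $\mathbb EZ_{lj}=w_l$. Put
$$T=\sum_jY_{1j}\,Q(Y_{2j},\dots,Y_{kj})=\sum_jZ_{1j}\,Q(Z_{2j},\dots,Z_{kj}).$$
By (16) and (17), the right derivative of $\sum_j\rho(\theta;Y_j)$ in $\theta_1$ is at least $-T$ everywhere. So worker 1 is dismissed whenever $T\le0$.

Let $n=k-1$. Permute each vector $(Z_{2j},\dots,Z_{kj})$ independently and uniformly at random, which does not change $T$. With respect to the uniform distribution on $\{-1,1\}^n$, a permuted vector has density $\sum_A\bar e_{|A|}z^A$. Here $A$ ranges over all subsets of the $n$ coordinates, and $\bar e_m$ is the average of the products of $m$ distinct abilities among $w_2,\dots,w_k$.

Maclaurin's inequality gives $\bar e_m\le(W/n)^m$. The second moment of the density is therefore at most
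$$(1+W^2/n^2)^n\le e^{W^2/n}.$$
By Jensen's inequality, the Kullback–Leibler divergence from the uniform distribution is at most $W^2/n$. By Pinsker's inequality, replacing all $d$ permuted vectors by uniform ones changes any probability by at most $W\sqrt{d/(2n)}$. After this replacement, $T$ is symmetric about zero because $Q$ is odd, so $T\le0$ has probability at least $1/2$. This proves the lower bound.

For the objective (1), worker 1 is dismissed exactly when $\sum_jZ_{1j}\sum_{l\ge2}Z_{lj}\le0$. This sum has mean $d\,w_1W$ and variance at most $d\,(n+W^2)$. Chebyshev's inequality gives the upper bound. ∎
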